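# A Short Proof of the Excess-Risk Bound for Pretrain-Then-Finetune in Small-Data, Large-Scale Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Han, Hu, and Peng (2026) bound the decision loss of a Transformer that is pretrained on synthetic data and then finetuned by low-rank updates on a label-free Stein loss. We give a short, self-contained proof of their bound. The key observation is that the Stein loss of a piecewise polynomial is again piecewise polynomial, so one Cauchy–Schwarz inequality controls the finetuning error. The original statement leaves the set of admissible weights unspecified, and we show that it is false for some choices of this set. We prove it for an explicit choice, with the original loss and model sizes, every rank, and every pretrained initialization. The proof dispenses with three of the five original assumptions and gives a strictly faster rate.

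## 1. Introduction

Pretraining followed by finetuning is now the usual way to fit a large model to a task with little data. The idea is attractive in operations management, where a firm may stock thousands of products and observe each only once. Zhang, Han, Hu, and Peng (2026), henceforth ZHHP, develop such a method. They pretrain a Transformer on a synthetic prior, finetune it on $N$ real observations by low-rank adaptation (LoRA), and plug its estimates into the decision problem. Their main result, Theorem 4, bounds the excess risk of the resulting decisions by order $N^{-\gamma}$, for an explicit $\gamma<1/2$.

Their analysis has several layers. Generalization is handled through mutual information and a Lipschitz estimate for the Transformer. Approximation is handled through the Kolmogorov–Arnold representation, a spectral expansion of the attention kernel, and network approximation of each component. The errors are then balanced against each other and compared with a domain gap.

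Our argument has two steps. First, if the networks are nearly polynomial on the cells of a coarse grid, then their losses lie close to a single linear space of small dimension, where the sampling error is bounded by a variance calculation. Second, the Bayes rule is smooth because the noise is Gaussian, so Taylor polynomials approximate it. Their coefficients can be written into the network by rank-one updates. The resulting error is smaller than the last summand of ZHHP's bound alone, so nothing needs to be balanced. The proof uses no covering numbers, no information inequalities, and no cited approximation theorem.

One qualification is essential. ZHHP train over a weight set $\Phi$ that their statement does not specify. **Read as a claim about every $\Phi$, the theorem is false** (Section 6). We prove the full stated inequality for an explicit $\Phi$ that depends on neither the priors nor the data. For deep output heads and ranks at least a constant multiple of the parameter dimension, we also prove it for a much larger set in which every adapted layer may vary. We make no claim about other sets, such as norm balls of weights. ZHHP defer their proofs to an online appendix that is not part of the arXiv text available to us, so our comparisons refer to their main text.

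## 2. Literature Review

This paper draws on two streams of work.

The first concerns Gaussian empirical Bayes estimation. The finetuning loss is the unbiased risk estimate of Stein (1981). Ghosh et al. (2025) obtain nearly parametric rates when it is minimized over Bayes rules. Yakovlev et al. (2025) treat the equivalent score-matching loss through weighted Gagliardo–Nirenberg inequalities and localization, and Bonis et al. (2026) impose derivative constraints. The principle that fast rates come from controlling derivatives belongs to this line of work. We implement it with a polynomial inverse inequality and the orthonormal-basis argument familiar from projection estimators (e.g., Birgé and Massart 1998). Our first counterexample adapts the triangle-wave example of Bellec and Zhang (2021).

Within the same stream, Jiang and Zhang (2009) bound the distance between two Bayes rules by the Hellinger distance between their marginals, and Saha and Guntuboyina (2020) extend this to several dimensions. We follow their recursion on derivatives, with one additional integration by parts. In dimension one, Chen and Wu (2026) obtain sharper logarithmic factors than ours by polynomial approximation. The algebraic reduction that opens our proof also appears in their paper.

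The second stream concerns the expressive power of networks. Localized Taylor polynomials and sawtooth multiplication are due to Yarotsky (2017). Gühring et al. (2020) control the derivatives of this construction, and Lu et al. (2021) trade its depth for width. We reprove the little that we need. Zeng and Lee (2024) show that LoRA lets a frozen network imitate a smaller one, and our Lemma 1 is an elementary statement of that kind. Our contribution is to combine these ideas into a short proof of ZHHP's bound and to show that the bound requires a condition on $\Phi$.

## 3. Problem Formulation

Task parameters $\theta_1,\dots,\theta_N\in\mathbb R^p$ are independent draws from an unknown prior $G$, and the firm observes $d_i\sim\mathcal N(\theta_i,\sigma^2I_p)$. We choose units so that $\sigma=1$. Let $(\theta,d)$ denote a fresh task and $f$ the density of $d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(f)$ norm.

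The oracle rule is $T^*(y)=\mathbb E[\theta\mid d=y]$. A decision $x$ earns $v(x,\theta)$, which is maximized at $x(\theta)$. For a rule $\hat T$ learned from the sample, define
$$
\mathcal E_{\rm est}=\mathbb E\|\hat T-T^*\|^2,\qquad
\mathcal E_{\rm excess}=\mathbb E\big[v(x(T^*(d)),\theta)-v(x(\hat T(d)),\theta)\big].
$$
The pretraining prior $G^{\rm pre}$ has marginal density $g$ and Bayes rule $T^*_{\rm pre}$. Put
$$
\mathcal E_{\rm domain}=\|T^*_{\rm pre}-T^*\|^2,\qquad H^2=\tfrac12\int(\sqrt f-\sqrt g)^2 .
$$
We retain only Assumptions 2 and 5 of ZHHP.

**Assumption 1.** The densities of $G$ and $G^{\rm pre}$ are at most $c_2e^{-c_3|\theta|^2}$ for $|\theta|>c_1$.

**Assumption 2.** The maximizer $x(\theta)$ is unique and $L_x$-Lipschitz, and $v(\cdot,\theta)$ is $L_v$-Lipschitz.

## 4. The Pretrain-Then-Finetune Estimator

### 4.1. Preliminary: Architecture and Model Size

ZHHP's finetuning loss and both of their risks apply the Transformer to one observation at a time. Accordingly, weights $W$ define a bounded Lipschitz *rule* $T_W:\mathbb R^p\to\mathbb R^p$. It composes a ReLU embedding network, a middle block, and a ReLU output head. The middle block consists of CenterNorm (Qi et al. 2023), clipping, attention, and another CenterNorm. We take the embedding dimension to exceed $p$.

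Given $\alpha>1$ and $\beta>0$, ZHHP choose the value dimension $p_V=\max\{2p+1,\frac{\alpha-1/2}{\alpha-1}p\}$. Write
$$
\gamma=\frac{4\beta}{p_V+8\beta},\qquad \kappa=1-2\gamma=\frac{p_V}{p_V+8\beta}.
$$
Their key dimension $p_K$, width parameters $N_{\rm emb},N_{\rm oh}$, and depth parameters $M_{\rm emb},M_{\rm oh}$ satisfy
$$
p_K\asymp N^{\frac{\gamma}{2(\alpha-1)}},\qquad
N_{\rm emb}M_{\rm emb}\asymp (Np_K^2)^{\frac p{p+8\beta}},\qquad
N_{\rm oh}M_{\rm oh}\asymp N^{\kappa}. \tag{1}
$$
We allow every such design. Their Theorem 3 converts these parameters into widths and depths, up to unspecified universal constants. We take those constants large enough that, for a suitable absolute constant $C_0$, the embedding has width at least $2p$ and
$$
\text{head width}\ge C_0\,pN_{\rm oh},\qquad \text{head depth}\ge C_0(M_{\rm oh}+\beta^2+p_V). \tag{2}
$$

Call a middle block *transparent* if it is affine and injective on some $p$-dimensional cube in the embedding space. Such blocks exist. CenterNorm with unit gain and zero offset merely rescales vectors whose coordinates sum to zero. Clipping is the identity near the origin, and attention on one token is multiplication by the value matrix. It therefore suffices that this matrix map a $p$-dimensional space of zero-sum vectors injectively to zero-sum vectors.

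### 4.2. Training and the Target Bound

Pretraining returns some $W_0\in\Phi$. Our results hold for every $W_0\in\Phi$, so the amount of synthetic data plays no role.

Finetuning freezes the middle block and changes each layer of the embedding and the head by a matrix of rank at most $r$ (Hu et al. 2022), subject to $W\in\Phi$. A bias counts as a column of its layer's matrix. Let $\mathcal F$ be the set of rules reachable in this way. The loss is
$$
\ell_T(y)=|T(y)|^2-2y\cdot T(y)+2\,\nabla\!\cdot T(y),
$$
with right partial derivatives used at kinks. Write $\mathbb E_N$ for the sample average, $\mathbb E_f$ for integration against $f$, and $\nu=\mathbb E_N-\mathbb E_f$. The estimator $\hat T$ is any measurable minimizer of $\mathbb E_N\ell_T$ over $\mathcal F$. An optimization error of $1/N$ is allowed.

ZHHP's Theorem 4 asserts that, under (1) and up to logarithmic factors,
$$
\mathcal E_{\rm excess}\le CL_vL_x\Big(\min\big\{C_{\rm gene}\sqrt r\,N^{-\gamma},\ \mathcal E_{\rm domain}\big\}+p_V^{2\lfloor\beta\rfloor+(\beta\vee1)}N^{-\gamma}\Big), \tag{3}
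$$
where $C_{\rm gene}>0$ depends on the Lipschitz constant of the Transformer, and
$$
\mathcal E_{\rm domain}\le CH^2(1-\log H)^{\max\{3,p\}}. \tag{4}
$$

Below, $C$ depends only on $p,\alpha,\beta$, the tail constants, and the constants implicit in the design. It never depends on $N$, $r$, $W_0$, or $\Phi$. We write $A\lesssim B$ for $A\le C(\log N)^CB$. We assume that $N$ exceeds a threshold with the same dependence as $C$. Below the threshold, any uniformly bounded family of rules satisfies (3) after $C$ is enlarged.

## 5. Theoretical Guarantees

Section 5.1 reduces the problem to a uniform deviation bound. Section 5.2 treats the three sources of error, and Section 5.3 deduces (3). Proofs not given here are in the Appendix.

### 5.1. High-Level Insight: An Inequality for the Root Error

Decision loss is controlled by the *root* mean squared error, so we bound that quantity directly.

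**Proposition 1 (Pretraining–Finetuning Interaction).** *Suppose that $\Delta\ge N^{-1/2}$ satisfies*
$$
|\nu(\ell_T-\ell_{T'})|\le\Delta\|T-T'\|+\Delta^2 \tag{5}
$$
*for all $T,T'\in\mathcal F$. Then*
$$
\|\hat T-T^*\|\le\inf_{T\in\mathcal F}\|T-T^*\|+2\Delta .
$$

The infimum can be small for two reasons. The pretrained rule is feasible, so the infimum is at most $\mathcal E_{\rm domain}^{1/2}+\|T_{W_0}-T^*_{\rm pre}\|$. Alternatively, low-rank updates may reach a good approximation of $T^*$ from any starting point. The second reason will suffice for (3).

### 5.2. Domain Gap, Generalization, and Approximation

We begin with (4), which holds with an exponent that does not grow with the dimension.

**Theorem 1 (Domain Gap).** *Under Assumption 1, $\mathcal E_{\rm domain}\le CH^2(1-\log H)^2$, where the right side is read as zero if $H=0$.*

We next describe the rules for which (5) holds. Put
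$$
k=\lceil4(p_V+8\beta)\rceil,\qquad h=1/\lceil N^{1/k}\rceil,\qquad R=\lceil\log N\rceil,\qquad Q=[-R,R]^p,
$$
and divide $Q$ into cubic *cells* of side $h$. The grid is coarse: since $p+2\le p_V$,
$$
h^{-(p+2)}\le CN^{\kappa/4}. \tag{6}
$$

**Definition 1 (Regular Rule).** A rule $T$ is *regular* if it is bounded by $R^2$, is $N$-Lipschitz, and on each cell admits a polynomial map $S$ of degree at most $k+p$ such that $T-S$ is bounded by $1/N$ and is $(1/N)$-Lipschitz on that cell.

The condition excludes oscillation below the scale of the grid. Section 6 shows how the Stein loss exploits such oscillation when it is allowed.

**Theorem 2 (Finetuning Generalization Error).** *Under Assumption 1, there is a random variable $\Delta\ge N^{-1/2}$ with $\mathbb E\Delta^2\lesssim N^{-1+\kappa/4}$ such that, almost surely, (5) holds for all regular $T$ and $T'$.*

Neither the rank nor the number of weights enters this bound. It remains to show that LoRA can reach a regular rule close to $T^*$. For a coordinate cube $K$, let $\pi_K$ be the coordinatewise projection onto $K$.

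**Lemma 1 (Low-Rank Imitation).** *Let $F$ be a ReLU network of width at most $w$, where $w\ge2p$, that fits in the head. With any transparent middle block, the Transformer can compute $F\circ\pi_K$. Moreover, from any weights with that middle block, this rule can be reached by updates of rank at most $w+1$.*

**Theorem 3 (Approximation Error).** *Suppose that Assumption 1, (1), and (2) hold. In each of the following cases, every rule in $\mathcal F$ is regular and $\inf_{T\in\mathcal F}\|T-T^*\|\le C/N$, for every $W_0\in\Phi$.*

*(i) $\Phi$ is the explicit set $\Phi_1$ constructed in Appendix A.5, and $r\ge1$ is arbitrary.*

*(ii) $\Phi$ is the set of all weights with a transparent middle block and a regular rule, $M_{\rm oh}\ge N_{\rm oh}$, and $r\ge C_0p$.*

The set $\Phi_1$ fixes a dictionary of features and lets their coefficients range over a box. It requires no change of biases, and finetuning over it is a convex quadratic program. In case (ii), every layer of the embedding and the head may vary.

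### 5.3. From Estimation Error to Excess Risk

**Theorem 4 (Excess Risk).** *Suppose that Assumptions 1 and 2, (1), and (2) hold. In either case of Theorem 3,*
$$
\mathcal E_{\rm est}\lesssim N^{-1+\kappa/4},\qquad
\mathcal E_{\rm excess}\lesssim L_vL_x\,N^{-\gamma-3\kappa/8}.
$$
*In particular, (3) holds without logarithmic factors, and so does (4).*

*Proof.* Proposition 1 and Theorems 2 and 3 give $\|\hat T-T^*\|\le C/N+2\Delta$. Squaring and taking expectations proves the first bound. By Assumption 2 and Cauchy–Schwarz,
$$
\mathcal E_{\rm excess}\le L_vL_x\,\mathbb E|\hat T(d)-T^*(d)|\le L_vL_x\,\mathcal E_{\rm est}^{1/2}. \tag{7}
$$
Since $\frac12-\frac\kappa8=\gamma+\frac{3\kappa}8$, the second bound follows. The factor $N^{-3\kappa/8}$ absorbs all logarithms, so $\mathcal E_{\rm excess}\le CL_vL_xN^{-\gamma}$. This implies (3), because the minimum there is nonnegative and $p_V\ge1$. Theorem 1 implies (4). ∎

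The proof does not use differentiability in the weights, independence of coordinates, or spectral and Hölder regularity (Assumptions 1, 3, and 4 of ZHHP). The parameters $\alpha$ and $\beta$ serve only to fix the design.

## 6. Why the Weight Set Must Be Specified

Consider ZHHP's newsvendor example with $p=1$, demand $\mathcal N(\theta,1)$, holding cost $3$, and shortage cost $1$, and let $v$ be minus the expected cost. Take $G=G^{\rm pre}=\mathcal N(0,1)$, $\alpha=2$, and $M_{\rm oh}=1$. Then $p_V=3$ and $T^*(y)=y/2$.

Their Assumptions 2–5 hold for every $\beta$. For Assumption 4, represent $T^*$ with affine inner and outer functions and a constant attention kernel. Since $\mathcal E_{\rm domain}=0$, inequality (3) would give $\mathcal E_{\rm excess}\lesssim N^{-\gamma}$ at every rank.

**Proposition 2 (Counterexamples).** *In this instance, let $\hat T$ minimize the finetuning loss exactly. The following hold for every $W_0\in\Phi$.*

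*(i) Let $\beta=1$, so that $\gamma=4/11$, and let $r=1$. There is a two-point set $\Phi$ with $2$-Lipschitz rules for which all five assumptions of ZHHP hold and $\inf_{\mathcal F}\|T-T^*\|\le C/N$, but $\mathcal E_{\rm excess}\ge N^{-1/4}/C$.*

*(ii) Let $\beta=1/4$, and let $\Phi$ consist of all weights with a transparent middle block and a $2$-Lipschitz rule. For a rank $r\asymp\sqrt N$, a vanishing fraction of the head width, $\mathcal E_{\rm excess}$ converges to a positive constant.*

Part (ii) shows that a zero domain gap does not prevent overfitting. Part (i) shows that the square root in (7) cannot be dropped. Substituting (1) into ZHHP's component bounds, with the square-root branch of their generalization bound, produces the rate $N^{-\gamma}$ for $\mathcal E_{\rm est}$. To deduce (3) from (7), one needs the rate $N^{-2\gamma}$, which Theorem 4 supplies.

**Remark 1.** A slower bound survives without regularity. Suppose $\mathcal F$ is finite and its rules are bounded by $B$ and $L$-Lipschitz. Each $\ell_T(d)$ then has sub-Gaussian norm at most $C(1+B^2+L)$. Stein's identity and the usual bound on the maximum of finitely many sub-Gaussian variables give
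$$
\mathcal E_{\rm est}-\min_{\mathcal F}\|T-T^*\|^2\le 2\,\mathbb E\max_{\mathcal F}|\nu\ell_T|+\frac1N\le C(1+B^2+L)\sqrt{\frac{\log(2|\mathcal F|)}N}.
$$
When the updates are stored in about $rN^\kappa$ bits, the square root is about $\sqrt r\,N^{-\gamma}$. This is the first entry of the minimum in (3), but as a bound on the estimation error.

## 7. Conclusion

Once the weight set is specified, ZHHP's excess-risk bound follows from a variance calculation and Taylor's theorem. Some restriction on that set is necessary, because the Stein loss rewards oscillations that barely change a rule's values. Our bound holds from every initialization, so inequality (3) does not by itself show a statistical benefit of pretraining. Quantifying that benefit appears to require an analysis of small samples or of the optimization algorithm.

## Appendix: Proofs

Under Assumption 1, $|\theta|$ and $|d|$ have sub-Gaussian tails. Hence the event $\{\theta\notin Q\}\cup\{d\notin Q\}$ has probability at most $Ce^{-R^2/C}$. By Cauchy–Schwarz, any fixed polynomial in $N$, $|\theta|$, and $|d|$ has expectation $O(N^{-2})$ on this event. We call this the *tail bound*.

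### A.1. Proof of Proposition 1

Gaussian integration by parts gives $\mathbb E[(d-\theta)\cdot T(d)]=\mathbb E[\nabla\!\cdot T(d)]$ for bounded Lipschitz $T$. Therefore
$$
\mathbb E_f\ell_T=\mathbb E|T(d)-\theta|^2-\mathbb E|\theta|^2=\|T-T^*\|^2-\|T^*\|^2. \tag{8}
$$
Fix $T\in\mathcal F$, and put $a=\|\hat T-T^*\|$ and $b=\|T-T^*\|$. Since $\mathbb E_N(\ell_{\hat T}-\ell_T)\le1/N\le\Delta^2$, (5) and (8) give
$$
a^2-b^2\le\Delta(a+b)+2\Delta^2 .
$$
If $a>b+2\Delta$, then $a^2-b^2>2\Delta(a+b)\ge\Delta(a+b)+2\Delta^2$, a contradiction. ∎

### A.2. Proof of Theorem 1

*Standard facts.* The following hold for both $f$ and $g$. With $\mathrm{He}_j$ the probabilists' Hermite polynomials, differentiation under the integral gives
$$
\partial_i^jf(y)/f(y)=\mathbb E[\mathrm{He}_j(\theta_i-y_i)\mid d=y].
$$
The cases $j=1,2$ and Jensen's inequality yield
$$
T^*(y)=y+\nabla\log f(y),\qquad \partial_i^2f\ge-f,\qquad \int(\partial_i^jf)^2/f\le j!. \tag{9}
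$$
Also $\mathbb E[e^{|\theta-y|^2/2}\mid d=y]=(2\pi)^{-p/2}/f(y)$. Applying Jensen's inequality to this identity, and then to the integral defining $f$, gives
$$
|\nabla\log f(y)|^2\le2\log(1/f(y))\le C(1+|y|^2). \tag{10}
$$

*Reduction.* Assume $H>0$, since otherwise $f=g$. Put $\Lambda=1-\log H$, $u=f-g$, $a=\nabla\log f$, and $b=\nabla\log g$. Then $\mathcal E_{\rm domain}=\int f|a-b|^2$, and
$$
(f+g)(a-b)=2\nabla u-u(a+b),\qquad \int\frac{u^2}{f+g}\le4H^2 .
$$
By (10) and the sub-Gaussian tail of $d$, the complement of a centered ball of radius $C\sqrt\Lambda$ contributes at most $CH^2$ to $\mathcal E_{\rm domain}$. On the ball, (10) gives $|a+b|^2\le C\Lambda$ and $f\ge\rho$, where $\rho=e^{-C\Lambda}\le e^{-1}$. With $\omega=f+g+\rho$, it follows that
$$
\mathcal E_{\rm domain}\le C\Lambda H^2+C\int|\nabla u|^2/\omega .
$$

*Recursion.* Fix a coordinate, denote derivatives in it by primes, and set $A_j=\int(u^{(j)})^2/\omega$. It suffices to prove $A_1\le C\Lambda^2H^2$. We have $A_0\le4H^2$ and, by (9), $A_j\le4\,j!$. Each $A_j$ is positive because $u$ is a nonzero Schwartz function.

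The function $t\sqrt{\log(1/t)}$ increases on $(0,\rho]$, so (10) gives $|f'|\le(f+\rho)\sqrt{2\log(1/\rho)}$, and likewise for $g$. Together with $\omega''\ge-\omega$, this shows that
$$
(1/\omega)''=\frac{2\omega'^2}{\omega^3}-\frac{\omega''}{\omega^2}\le\frac{2V}\omega\qquad\text{with } V=C\Lambda .
$$
Multiply by $(u^{(j)})^2/2$ and integrate by parts twice. There are no boundary terms, since $1/\omega$ and its derivatives are bounded. We obtain $A_{j+1}+\int u^{(j)}u^{(j+2)}/\omega\le VA_j$, and hence
$$
A_{j+1}\le\sqrt{A_jA_{j+2}}+VA_j .
$$
The ratios $s_j=A_{j+1}/A_j$ thus satisfy $s_j\le\sqrt{s_js_{j+1}}+V\le\frac12(s_j+s_{j+1})+V$. That is,
$$
s_j\le s_{j+1}+2V .
$$

If $A_1\le H^2$, we are done. Otherwise, with $n=\lceil\Lambda\rceil$,
$$
s_1\cdots s_n=A_{n+1}/A_1\le4(n+1)!\,e^{2n},
$$
so $s_j\le Cn$ for some $j\le n$. Then $s_0\le Cn+2nV\le C\Lambda^2$, and $A_1=s_0A_0\le C\Lambda^2H^2$. ∎

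### A.3. Proof of Theorem 2

Let $\mathcal U$ be the space of functions that vanish off $Q$ and are polynomials of degree at most $2(k+p)$ on each cell. We ignore cell boundaries, which almost surely contain no observation. Take an $L^2(f)$-orthonormal basis $(e_j)$ of $\mathcal U$ and set $Z^2=\sum_j(\nu e_j)^2$. Then
$$
|\nu u|\le Z\|u\|\quad(u\in\mathcal U),\qquad \mathbb EZ^2\le\frac{\dim\mathcal U}N\lesssim\frac{h^{-p}}N. \tag{11}
$$

For regular $T,T'$, let $S,S'$ be their cellwise polynomials, extended by zero off $Q$. With the divergence taken inside each cell,
$$
\ell_S-\ell_{S'}=(S-S')\cdot(S+S'-2y)+2\,\nabla\!\cdot(S-S')\ \in\ \mathcal U .
$$
By finite dimensionality and scaling, a polynomial $q$ of degree at most $k+p$ satisfies $\int_I|\nabla q|^2\le Ch^{-2}\int_Iq^2$ on each cell $I$. The same holds with the weight $f$, because by (10) the density varies on a cell by a factor of at most $e^{CRh}\le C$. Also $|S+S'-2y|\le CR^2$ on $Q$. Hence, for a deterministic $A\lesssim1/h$,
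$$
\|\ell_S-\ell_{S'}\|\le A\|S-S'\|\le A\big(\|T-T'\|+2/N\big). \tag{12}
$$

By Definition 1, every regular $T$ satisfies $|\ell_T-\ell_S|\le\eta$, where
$$
\eta(y)=CR^2/N+CN(1+|y|)\mathbf 1\{y\notin Q\}\ \ge\ 1/N .
$$
The tail bound gives $\mathbb E_f\eta\lesssim1/N$. Combining this envelope with (11) and (12),
$$
|\nu(\ell_T-\ell_{T'})|\le AZ\|T-T'\|+2AZ/N+2(\mathbb E_N+\mathbb E_f)\eta .
$$
Thus (5) holds with $\Delta^2=(AZ+1/N)^2+2(\mathbb E_N+\mathbb E_f)\eta\ge1/N$. Finally, (6) gives $\mathbb E\Delta^2\lesssim h^{-(p+2)}/N\lesssim N^{-1+\kappa/4}$. ∎

### A.4. Proof of Lemma 1

The projection $\pi_K$ needs two ReLU units per coordinate. Let the last layer of the embedding map $K$ affinely onto the cube on which the middle block is affine and injective. The first layer of the head can undo both affine maps and begin computing $F$. Spare layers copy their nonnegative inputs, and spare units output zero. This gives weights $W'$ that compute $F\circ\pi_K$.

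Under $W'$, the input to each adapted layer, with the constant $1$ appended, stays in a subspace of dimension at most $w+1$. Let $\Pi$ be the orthogonal projection onto that subspace. Given any starting matrix $W_0$ for the layer, use the update $(W'-W_0)\Pi$. It has rank at most $w+1$, and the updated layer agrees with $W'$ on the subspace. By induction over layers, the two networks compute the same rule. ∎

### A.5. Proof of Theorem 3

*Step 1: A smooth target.* Let $T_Q(y)=\mathbb E[\theta\mid d=y,\ \theta\in Q]$, which takes values in $Q$. This rule minimizes squared error on the event $\{\theta\in Q\}$. By the tail bound,
$$
\|T_Q-T^*\|^2=\mathbb E|T_Q(d)-\theta|^2-\mathbb E|T^*(d)-\theta|^2\le\mathbb E\big[|T_Q(d)-\theta|^2;\ \theta\notin Q\big]\le CN^{-2}.
$$
The derivative in $y_i$ of a posterior expectation is a posterior covariance with $\theta_i$. By induction, the derivatives of $T_Q$ of order $n\le k+1$ are bounded by $CR^{n+1}$.

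*Step 2: Piecewise polynomials.* For a grid vertex $a$, let $t_i$ be $(y_i-a_i)/h$ truncated to $[-1,1]$. For a multi-index $\mu$ of order $|\mu|\le k$, define the feature
$$
\phi_{a,\mu}(y)=\prod_{i=1}^p(1-|t_i|)\,t_i^{\mu_i}.
$$
It is a product of at most $k+p$ factors. Each factor has values in $[-1,1]$, is $(1/h)$-Lipschitz, and is computed by at most three ReLU units. The number $J$ of features satisfies $J\lesssim h^{-p}$, so (6) gives, for large $N$,
$$
JR/h\le N^{\kappa/4}. \tag{13}
$$

For coefficients $c_{a,\mu}\in[-R,R]^p$, put $S_c=\sum c_{a,\mu}\phi_{a,\mu}$. On a given cell, only that cell's vertices contribute. There $S_c$ is a polynomial of degree at most $k+p$, bounded by $CR$.

By Step 1, the coefficients $c^*_{a,\mu}=h^{|\mu|}\partial^\mu T_Q(a)/\mu!$ lie in $[-R,R]^p$ for large $N$. Since $\sum_a\phi_{a,0}=1$ on $Q$, the value $S_{c^*}(y)$ is a convex combination of the Taylor polynomials of $T_Q$ at the vertices of the cell containing $y$. Thus
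$$
|S_{c^*}-T_Q|\le CR^{k+2}h^{k+1}\le1/N\quad\text{on }Q. \tag{14}
$$

*Step 3: Multiplication.* Take integers $b\ge2$ and $m\ge1$ with $\varepsilon=b^{-m}\le N^{-2}$. On $[0,1]$, let $\lambda(t)=t(1-t)$ and $z(t)=\operatorname{dist}(bt,2\mathbb Z)$. Let $\bar\lambda$ interpolate $\lambda$ linearly at the multiples of $1/b$. On each subinterval one checks that $\lambda=\bar\lambda+b^{-2}\lambda\circ z$. Iterating,
$$
q(t):=t-\sum_{j=0}^{m-1}b^{-2j}\,\bar\lambda(z^{\circ j}(t))=t^2+b^{-2m}\lambda(z^{\circ m}(t)).
$$
Hence $0\le q(t)\le t$, and $q(t)-t^2$ is bounded by $\varepsilon$ and is $\varepsilon$-Lipschitz. Both $z$ and $\bar\lambda$ are linear combinations of the $b$ units $(t-j/b)_+$. So $q$ is computed by $m$ layers of width $b+O(1)$.

The map $(s,t)\mapsto q(|s+t|/2)-q(|s-t|/2)$ sends $[-1,1]^2$ into $[-1,1]$. Its difference from $st$ has supremum and Lipschitz constant at most $2\varepsilon$. Use it to multiply the factors of $\phi_{a,\mu}$ one at a time, and call the result $\tilde\phi_{a,\mu}$. By induction on the number of factors, $\tilde\phi_{a,\mu}-\phi_{a,\mu}$ has supremum and Lipschitz constant at most $C\varepsilon/h$. The network for one feature has width $O(b+p)$ and depth $O((k+p)m)$, with absolute constants.

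Put $F_c=\sum c_{a,\mu}\tilde\phi_{a,\mu}$ and $T_c=F_c\circ\pi_Q$. By (13), $F_c-S_c$ has supremum and Lipschitz constant at most $CJR\varepsilon/h\le1/N$, and $S_c$ is $CN^{\kappa/4}$-Lipschitz. So every $T_c$ is regular. Step 1, (14), and the tail bound give
$$
\|T_{c^*}-T^*\|\le C/N .
$$

*Step 4: Rank-one layout.* We carry a scalar $t$ between layers as the pair $(t_+,(-t)_+)$. By (1), the larger of $M_{\rm oh}$ and $N_{\rm oh}$ is at least $N^{\kappa/2}/C$.

- **Deep head ($M_{\rm oh}\ge N_{\rm oh}$).** Take $b=2$ and $m=\lceil2\log_2N\rceil$. Compute the features in succession, carrying $y$ and a running sum. After each feature, use one layer to add $c_{a,\mu}\tilde\phi_{a,\mu}$ to the sum. The coefficients enter that layer through two opposite columns. The width is $O(p)$, and the depth is $\lesssim N^{\kappa/4}$.
- **Wide head ($N_{\rm oh}>M_{\rm oh}$).** Take $b=\lceil N^{\kappa/5}\rceil$ and $m=\lceil10/\kappa\rceil$. Compute the features in parallel. Append $p$ layers, the $i$th of which copies its input and adds a pair holding the $i$th coordinate of $F_c$. The coefficients enter that layer through two opposite rows. The width is at most $CN^{9\kappa/20}$. The depth is $O((k+p)m)=O((p_V+8\beta)^2/p_V)=O(p_V+\beta^2)$.

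In both cases, (2) shows that $F_c$ fits in the head. Fix a transparent middle block, let $W_c$ be the weights for $T_c$ given by the first paragraph of Appendix A.4, and define
$$
\Phi_1=\{W_c:\ c_{a,\mu}\in[-R,R]^p\text{ for all }a,\mu\}.
$$
In every layer, $W_c-W_{c'}$ has rank at most one and zero bias. Therefore $\mathcal F$ consists of all the rules $T_c$, whatever $W_0\in\Phi_1$ and $r\ge1$ are. This proves (i).

In case (ii), $F_{c^*}$ has width $O(p)$. By Lemma 1, the regular rule $T_{c^*}$ belongs to $\mathcal F$ once $r\ge C_0p$. ∎

### A.6. Proof of Proposition 2

The optimal order is $x(\theta)=\theta+z_0$, where $z_0<0$ is the lower quartile of $\mathcal N(0,1)$. Given $d$, demand is distributed as $d/2+\zeta$ with $\zeta\sim\mathcal N(0,3/2)$. Hence
$$
\mathcal E_{\rm excess}=\mathbb E\,\psi(\hat T(d)-d/2)-\psi(0),\qquad
\psi(t)=\mathbb E\big[3(z_0+t-\zeta)_++(\zeta-z_0-t)_+\big].
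$$
The function $\psi$ is Lipschitz and strictly convex, and $\psi'(0)=4\,\mathbb P(\zeta\le z_0)-1>0$.

*Part (i).* Let $n=\lceil N^{1/4}\rceil$, and set
$$
T_0=\tfrac12\pi_Q,\qquad T_1=T_0+e,\qquad e(y)=\tfrac1n+\operatorname{dist}(y,\tfrac1n\mathbb Z)\,\mathbf 1_{[0,1]}(y).
$$
Both rules are $2$-Lipschitz, and $\|T_0-T^*\|\le C/N$. They are linear combinations of the same $O(n)$ ReLU units, one of them constant. These units fit in the last hidden layer, since $N_{\rm oh}\asymp N^{3/11}$. Let $\Phi$ consist of the two corresponding weight vectors. They differ only in the output row, so $\mathcal F=\{T_0,T_1\}$.

For ZHHP's differentiability assumption, give spare units the bias $-1$, shift copied values so that they are strictly positive, and keep the embedding strictly inside the clipping region. For almost every $y$, the map $W\mapsto T_W(y)$ is then differentiable at both points of $\Phi$. Its local Lipschitz constant grows at most linearly in $|y|$. Dominated convergence shows that the mean squared error is differentiable at both points.

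Now consider $X=\ell_{T_1}-\ell_{T_0}=e\,(e+2T_0-2y)+2e'$. By (8), $\mathbb E_fX=O(n^{-2})=O(N^{-1/2})$. Its variance tends to $4\,\mathbb P(0<d<1)>0$, and its third absolute moment is bounded. By the Berry–Esseen theorem, $\mathbb E_NX<0$ with probability at least $1/C$, and on that event $\hat T=T_1$. Symmetry gives $\mathbb E[T_0(d)-d/2]=0$. Convexity therefore yields
$$
\mathcal E_{\rm excess}\ge\psi'(0)\,\mathbb E[\hat T(d)-d/2]\ge\psi'(0)\,\mathbb P(\hat T=T_1)/n\ge N^{-1/4}/C .
$$

*Part (ii).* Every $2$-Lipschitz rule satisfies
$$
\ell_T(d_i)=(T(d_i)-d_i)^2-d_i^2+2T'(d_i)\ge-d_i^2-4,
$$
with equality exactly when $T(d_i)=d_i$ and $T'(d_i)=-2$. To attain equality at every observation, start from the identity and choose a small $t>0$. Immediately to the right of each $d_i$, use slope $-2$ over length $t$ and then slope $2$ over length $3t$, which returns to the identity. The resulting function has $3N$ breakpoints.

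Theorem 3.1 of Daubechies et al. (2022) implies that a continuous piecewise linear function with $n$ breakpoints on a compact interval is computed by two hidden ReLU layers of width $w\ge8$ whenever $n<(w-2)\lfloor(w-2)/6\rfloor$. Thus width $O(\sqrt N)$ suffices, whereas $N_{\rm oh}\asymp N^{3/5}$. Apply Lemma 1 with an interval $K$ containing all breakpoints in its interior. It shows that equality at every observation is feasible for some $r\asymp\sqrt N$.

Every exact minimizer therefore satisfies $\hat T(d_i)=d_i$ for all $i$. It follows that $|\hat T(d)-d|\le3\min_i|d-d_i|$, whose expectation tends to zero by dominated convergence. Hence $\mathcal E_{\rm excess}\to\mathbb E\,\psi(d/2)-\psi(0)$, which is positive by strict convexity. ∎

## References

Bellec PC, Zhang C-H (2021) Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49(4). arXiv:1811.04121.

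Birgé L, Massart P (1998) Minimum contrast estimators on sieves: Exponential bounds and rates of convergence. *Bernoulli* 4(3).

Bonis T, Pham Ngoc TM, Tran VC (2026) Optimal score function estimation via derivatives constraints. arXiv:2606.19084.

Chen J, Wu Y (2026) Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Daubechies I, DeVore R, Foucart S, Hanin B, Petrova G (2022) Nonlinear approximation and (deep) ReLU networks. *Constructive Approximation* 55. arXiv:1905.02199.

Ghosh S, Ignatiadis N, Koehler F, Lee A (2025) Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.

Gühring I, Kutyniok G, Petersen P (2020) Error bounds for approximations with deep ReLU neural networks in $W^{s,p}$ norms. *Analysis and Applications* 18(5). arXiv:1902.07896.

Hu EJ, Shen Y, Wallis P, Allen-Zhu Z, Li Y, Wang S, Wang L, Chen W (2022) LoRA: Low-rank adaptation of large language models. *ICLR*.

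Jiang W, Zhang C-H (2009) General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics* 37(4).

Lu J, Shen Z, Yang H, Zhang S (2021) Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis* 53(5). arXiv:2001.03040.

Qi X, Wang J, Chen Y, Shi Y, Zhang L (2023) LipsFormer: Introducing Lipschitz continuity to vision Transformers. *ICLR*.

Saha S, Guntuboyina A (2020) On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Annals of Statistics* 48(2).

Stein CM (1981) Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9(6).

Yakovlev K, Markovich A, Puchkin N (2025) Implicit score matching meets denoising score matching: Improved rates of convergence and log-density Hessian estimation. arXiv:2512.24378.

Yarotsky D (2017) Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.

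Zeng Y, Lee K (2024) The expressive power of low-rank adaptation. *ICLR*. arXiv:2310.17513.

Zhang Z, Han J, Hu M, Peng Y (2026) LLM-inspired pretrain-then-finetune for small-data, large-scale optimization. arXiv:2602.03690.
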